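# EXACT ALMOST SURE RATE OF CONTINUOUS-TIME DISTRIBUTED CONVEX OPTIMIZATION UNDER MARKOVIAN SWITCHING

Claude

*Autonomous unpublished manuscript*

Ni and Wang analysed the continuous-time distributed gradient algorithm over a Markovian network in the limit of infinitely fast switching, with weak convergence as their conclusion. This paper treats every fixed switching speed and finds the exact almost sure size of the error. The costs are convex and differentiable with a nonempty compact optimal set, the finitely many graphs are weight-balanced and jointly connected, and the chain is irreducible. For every continuous, vanishing, non-integrable gain $s(t)>0$, the distance to the optimal set tends to zero in all moments. If also $s(t)\log t\to0$ and $s$ has asymptotically no relative variation on intervals of logarithmic length, then the disagreement divided by $s(t)\log t$ has, almost surely, an explicit deterministic limit set. The radius of this set is a maximum over cuts of the network. Under local smoothness and quadratic growth, with a gain that does not decay too quickly, the same law holds for the optimization error. The average system then has error $O(s(t))$, so averaging misses a logarithmic factor whenever the radius is positive.

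*Keywords:* distributed convex optimization, Markovian switching, almost sure rate, limit set, graph cuts

*Classification:* 93C15, 90C25, 60F15, 60J27

## 1. INTRODUCTION

In distributed convex optimization, each of $N$ agents knows one term of a convex objective, and the agents seek a minimizer of the sum by exchanging estimates with their neighbors. When links come and go at random, part of the network may be cut off for a while. Its agents then drift toward the minimizers of their own costs. This paper determines how large the resulting errors are along almost every sample path.

Most earlier work is in discrete time and starts from the subgradient method of [14]. Almost sure convergence is known for independent random networks [11], Markovian networks [19] and more general dependent networks [1], and also for linearly growing subgradients [10]. Step sizes that are not square summable are treated for deterministic graphs in [18]. As for rates, there are pathwise polynomial upper bounds in distributed estimation [9] and mean square bounds for strongly convex costs [8]. Morral, Bianchi and Fort [13] show that, on compact sets, the disagreement has the order of the step size in mean square. The law of the iterated logarithm in [17] concerns noisy updates with a fixed gossip matrix. We know of no result that gives the exact almost sure size of the error caused by the switching itself.

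In continuous time, fixed balanced digraphs are treated in [6]. Ni and Wang [15] let the graph follow a Markov chain $\sigma(t/\alpha)$ and use a vanishing gradient gain $s(t)$. They pass to an average system as $\alpha\to0$, and their main result, Theorem 3.6, asserts convergence to the optimum in the corresponding weak sense.

We improve that theorem for the same algorithm. Let the costs be convex and differentiable with a nonempty compact optimal set. Let the graphs be balanced and jointly connected, and let the chain be irreducible. We first prove convergence in all moments at every fixed $\alpha$, with no growth condition on the gradients. The main result concerns regular non-integrable gains with $s(t)\log t\to0$, such as $s(t)=a(1+t)^{-\gamma}$ with $0<\gamma\le1$. For these gains, almost surely,

$$
\lim_{t\to\infty}\ \max_{t\le u\le 2t}\ \max_i\frac{\|x_i(u)-\bar x(u)\|}{s(u)\log u}
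=\alpha\max_B\frac{\big\|\sum_{i\in B}\nabla f_i(x^*)\big\|}{|B|\,\theta(B)} .
$$

Here $\bar x$ is the mean of the estimates and $x^*$ is any minimizer. The set $B$ runs over the groups of agents that can be cut off, and $\theta(B)$ is the exponential rate at which $\sigma$ ends such an isolation. We also identify the whole limit set of the normalized disagreement. Under the local growth condition in Assumption 3.9, the mean $\bar x$ can be replaced by its nearest minimizer.

Several ideas come from earlier work. Disconnected collections of graphs and cuts govern the large deviations of unforced i.i.d. consensus, as shown by Bajović et al. [2]. Sojourns in non-contracting modes govern the exponential moments of a scalar switched diffusion, as shown by Bardet, Guérin and Malrieu [3]. The logarithmic length of rare runs goes back to Erdős and Rényi [5], and the limit set formulation to Strassen [16]. Gains of order $o(1/\log t)$ are familiar in stochastic approximation [4]. The additional difficulty here is that the modes contract different subspaces and do not commute, so a visit too short to affect a large deviation exponent can still change the error by a constant factor. We handle this by combining a bound on the total variation of the transition matrix with a selection of sampling times.

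## 2. PROBLEM FORMULATION AND PRELIMINARIES

### 2.1. Problem formulation

For $N\ge2$, the problem is

$$
\text{minimize}\quad \tilde f(x)=\sum_{i=1}^N f_i(x),\qquad x\in\mathbb R^n. \tag{1}
$$

Throughout, each $f_i:\mathbb R^n\to\mathbb R$ is convex and differentiable, hence $C^1$. The optimal set $\mathcal O$ is nonempty and compact, and $p^*$ is the optimal value.

Write $X=(x_1,\dots,x_N)$ and $F(X)=\sum_i f_i(x_i)$. An $N\times N$ matrix $M$ acts on $X$ as $M\otimes I_n$. Norms are Euclidean or spectral unless marked otherwise. Put

$$
J=\tfrac1N\mathbf 1\mathbf 1^T,\qquad J_\perp=I-J,\qquad \bar X=JX=\mathbf 1\otimes\bar x,\qquad \tilde X=J_\perp X .
$$

Let $\mathcal X^*=\{\mathbf 1\otimes x:x\in\mathcal O\}$ and $d(X)=\operatorname{dist}(X,\mathcal X^*)$. The letter $c$ denotes positive constants that may change from line to line.

### 2.2. Network structure

Each mode $m\in\mathbb S=\{1,\dots,S\}$ has a graph $\mathcal G_m$ with weights $a^m_{ij}\ge0$ and Laplacian $(L_mx)_i=\sum_ja^m_{ij}(x_i-x_j)$. The graphs are *balanced*, that is, $\sum_ja^m_{ij}=\sum_ja^m_{ji}$ for every $i$. Undirected graphs are a special case. Thus $L_m^T$ is the Laplacian of the reversed graph, and

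$$
x^TL_mx=\tfrac12\sum_{i,j}a^m_{ij}(x_i-x_j)^2 .
$$

For nonempty $C\subset\mathbb S$, put $L_C=\sum_{m\in C}L_m$. Let $\Pi_C$ be the orthogonal projector that averages over each connected component of $\bigcup_{m\in C}\mathcal G_m$, with directions ignored. Its range is the kernel of $L_C$, of $L_C^T$ and of the form $x^TL_Cx$. Hence, with $+$ denoting the pseudoinverse,

$$
L_m\Pi_C=\Pi_CL_m=0\ \ (m\in C),\qquad L_CL_C^+=I-\Pi_C,\qquad \lim_{\tau\to\infty}e^{-\tau L_C}=\Pi_C. \tag{2}
$$

Let $\mathcal M$ be the closure of the set of finite products of the matrices $e^{-\tau L_m}$, $\tau\ge0$, $m\in\mathbb S$. It is a semigroup of doubly stochastic matrices, which have norm at most one. By (2) and the Lie product formula, it contains every $\Pi_C$.

### 2.3. Distributed optimization dynamics

Let $\sigma$ be a Markov chain on $\mathbb S$ with generator $\mathcal Q=(q_{mm'})$ and any initial law. For $\alpha>0$, put $L(t)=L_{\sigma(t/\alpha)}$, and let $\mathcal F_t$ be the history of $\sigma(\cdot/\alpha)$ up to time $t$. The algorithm of [15] is

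$$
\dot X^\alpha(t)=-L(t)X^\alpha(t)-s(t)\nabla F(X^\alpha(t)),\qquad X^\alpha(0)=X_0, \tag{3}
$$

where $X_0$ is deterministic and the continuous gain $s:[0,\infty)\to(0,\infty)$ satisfies

$$
\lim_{t\to\infty}s(t)=0,\qquad \int_0^\infty s(t)\,dt=\infty. \tag{4}
$$

We usually omit the superscript $\alpha$.

Let $\Phi(t,u)\in\mathcal M$ be the transition matrix of $\dot x=-L(t)x$, and put $\rho(t,u)=\|\Phi(t,u)J_\perp\|$. This quantity is at most one, is nonincreasing in $t$, and is nondecreasing in $u$. Since $JL_m=L_mJ=0$,

$$
\dot{\bar X}=-sJ\nabla F(X),\qquad
\tilde X(t)=\Phi(t,u)\tilde X(u)-\int_u^t\Phi(t,v)s(v)J_\perp\nabla F(X(v))\,dv. \tag{5}
$$

### 2.4. Preliminary lemmas

The first lemma collects standard consequences of convexity; compare [12] for its first assertion.

**Lemma 2.1.** (Basic Bounds) The vector $g=(g_1,\dots,g_N)=\nabla F(X^*)$ is the same for all $X^*\in\mathcal X^*$, and $Jg=0$. For every switching path, (3) has a unique global forward solution from any initial time and state. The distance between two solutions is nonincreasing, and

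$$
d(X(t))\le d(X(u))+\|g\|\int_u^ts(v)\,dv,\qquad u\le t. \tag{6}
$$

*Proof.* Let $x^*,y^*\in\mathcal O$. We have $\nabla\tilde f(x^*)=0$, so the nonnegative numbers $f_i(y^*)-f_i(x^*)-\langle\nabla f_i(x^*),y^*-x^*\rangle$ sum to zero. Hence $y^*$ minimizes $f_i-\langle\nabla f_i(x^*),\cdot\rangle$, and $\nabla f_i(y^*)=\nabla f_i(x^*)$.

The maps $L(t)$ and $\nabla F$ are monotone. This gives the assertion on distances, and therefore uniqueness. It also gives $\frac12\frac d{dt}\|X-X^*\|^2\le s\|g\|\|X-X^*\|$ for every $X^*\in\mathcal X^*$. So (6) holds, and the local solutions given by Peano's theorem are global. □

The second lemma is a quantitative form of an integrability property of balanced consensus systems due to Hendrickx and Tsitsiklis [7]. Note that $\partial_u\Phi(t,u)=\Phi(t,u)L(u)$.

**Lemma 2.2.** (Bounded Variation) For every switching path and every $t$,

$$
\int_0^t\|\Phi(t,u)L(u)\|\,du\le N^2 .
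$$

*Proof.* Let $e_l$ be a coordinate vector of $\mathbb R^N$. The function $x(v)=\Phi(t,t-v)^Te_l$ solves $\dot x_i=-\sum_jb_{ij}(v)(x_i-x_j)$ with balanced weights $b_{ij}$. Put

$$
W=\sum_{i<j}|x_i-x_j|,\qquad r_i=\sum_k\operatorname{sgn}(x_i-x_k),\qquad \varphi_i=\sum_k|x_i-x_k|,
$$

where $\operatorname{sgn}0=0$. For each $k$,

$$
|x_j-x_k|\ge|x_i-x_k|+\operatorname{sgn}(x_i-x_k)(x_j-x_i),
$$

with a surplus of $|x_j-x_i|$ when $k=i$. Summing over $k$ gives $r_i(x_i-x_j)\ge\varphi_i-\varphi_j+|x_i-x_j|$. Balance gives $\sum_{i,j}b_{ij}(\varphi_i-\varphi_j)=0$. Hence, almost everywhere,

$$
\dot W=\sum_ir_i\dot x_i\le-\sum_{i,j}b_{ij}|x_i-x_j|\le-\|\dot x\|_1 .
$$

Since $W(0)=N-1$, each row of $\Phi(t,u)L(u)$ has $\ell^1$ norm with integral at most $N-1$. Sum over the rows. □

The third lemma turns short-memory estimates into bounds.

**Lemma 2.3.** (Absorption) Let $z\ge0$ be continuous on $[t_0,\infty)$, and suppose that $z(t)\le c+o(1)\sup_{[t_0,t]}z$ as $t\to\infty$. Then $z$ is bounded and $\limsup z\le c$.

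*Proof.* If the factor $o(1)$ is at most $1/2$ after $t_1$, then $\sup_{[t_0,t]}z\le\max\{\sup_{[t_0,t_1]}z,2c\}$. Insert this bound into the hypothesis. □

## 3. PATHWISE APPROACH TO DISTRIBUTED CONVEX OPTIMIZATION

We first prove convergence at a fixed switching speed. We then find the limit set of a linear switched system and transfer it to (3).

### 3.1. Conditions on network structure

The following assumption is in force throughout this section.

**Assumption 3.1.** The chain $\sigma$ is irreducible, and the union of the balanced graphs $\mathcal G_1,\dots,\mathcal G_S$ is connected.

In particular $\Pi_{\mathbb S}=J$. For nonempty $C\subset\mathbb S$, let $\mathcal Q_C$ be the principal submatrix of $\mathcal Q$ indexed by $C$. Let $-\theta_C$ be its Perron eigenvalue, which is the largest real part of its eigenvalues. Then $\theta_{\mathbb S}=0$, $\theta_C>0$ for $C\ne\mathbb S$, and $\theta_C\ge\theta_{C'}$ whenever $C\subset C'$.

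For a nonempty proper set $B$ of agents, let $C(B)$ be the set of modes in which no edge joins $B$ to its complement. Then $C(B)\neq\mathbb S$. Put $g_B=\sum_{i\in B}g_i$ and $\theta(B)=\theta_{C(B)}$, and define

$$
\Gamma=\max_{B:\,C(B)\ne\emptyset}\frac{\|g_B\|}{|B|\,\theta(B)}, \tag{7}
$$

where an empty maximum is zero. Thus $\Gamma>0$ exactly when some $\mathcal G_m$ has a component $B$ with $g_B\ne0$. Equivalently, $\Pi_{\{m\}}g\ne0$ for some $m$.

To define the limit set, consider finite recursions

$$
y_0=0,\qquad y_l=A_l\Pi_{C_l}(y_{l-1}-\tau_lg),\qquad l=1,\dots,k, \tag{8}
$$

with $A_l\in\mathcal M$, $\emptyset\ne C_l\subset\mathbb S$ and $\tau_l\ge0$. The *cost* of the recursion is $\sum_l\tau_l\theta_{C_l}$. Step $l$ represents a long stay in the modes $C_l$ followed by a short burst of switching.

Let $K$ be the closure of the set of endpoints $y_k$ of cost at most one. By scaling, endpoints of cost at most $\beta$ lie in $\beta K$ for $\beta>0$, and endpoints of cost less than one are dense in $K$. Also $AK\subset K$ for $A\in\mathcal M$.

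**Lemma 3.2.** (Radius) Let $\|y\|_\infty$ be the largest Euclidean norm of the $N$ blocks of $y$. The set $K$ is compact, and $\max_{y\in K}\|y\|_\infty=\Gamma$.

*Proof.* Stochastic matrices do not increase $\|\cdot\|_\infty$, so $\|y_k\|_\infty\le\sum_l\tau_l\|\Pi_{C_l}g\|_\infty$. Each block of $\Pi_Cg$ equals $g_B/|B|$ for a component $B$ of the union graph of $C$. It is zero if $B$ contains all agents. Otherwise $C\subset C(B)$, and its norm is at most $\Gamma\theta(B)\le\Gamma\theta_C$. Hence $\|y\|_\infty\le\Gamma$ on $K$.

Conversely, $-\Pi_{C(B)}g/\theta(B)$ belongs to $K$. The average of its blocks over $B$ is $-g_B/(|B|\theta(B))$. □

### 3.2. Estimates on the switching signal

**Lemma 3.3.** (Mixing) For each $\alpha_0>0$ there are $c,\lambda>0$ such that

$$
\mathbb E[\rho(t,u)\mid\mathcal F_u]\le ce^{-\lambda(t-u)},\qquad u\le t,\quad\alpha\le\alpha_0. \tag{9}
$$

With $\kappa=1+2/\lambda$, for each such $\alpha$ we have almost surely

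$$
\rho(t,t-\kappa\log t)\to0. \tag{10}
$$

*Proof.* Take $x\in\mathbb R^N$ orthogonal to $\mathbf 1$. Put $x(u)=\Phi(u,0)x$ and

$$
D=\int_0^1x(u)^TL(u)x(u)\,du=\tfrac12\big(\|x\|^2-\|x(1)\|^2\big).
$$

Since $\|L_my\|^2\le c\,y^TL_my$, we have $\|x(u)-x\|^2\le cD$ on $[0,1]$. Hence $\int_0^1x^TL(u)x\,du\le cD$.

The expected time spent in a given mode during $[0,1]$ is positive and continuous in $\alpha$. As $\alpha\to0$ it tends to the stationary probability of that mode. So it is bounded below for $\alpha\le\alpha_0$, from every initial mode. It follows that $x^TL_{\mathbb S}x\le c\,\mathbb ED$, and thus $\mathbb E\|x(1)\|^2\le e^{-2\lambda}\|x\|^2$ for some $\lambda>0$. Iterating by the Markov property and summing over an orthonormal basis of $\mathbf 1^\perp$ gives (9).

By (9), the series $\sum_\nu\rho(\nu,\nu-(2/\lambda)\log\nu)$ over large integers $\nu$ has finite mean. Its terms therefore tend to zero almost surely. Monotonicity of $\rho$ gives (10). □

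**Lemma 3.4.** (Sojourns and Steering) Fix $\alpha>0$ and a nonempty $C\subset\mathbb S$. The chain $\sigma(\cdot/\alpha)$ has the following properties.

(a) There is a mode $m_C\in C$ from which it stays in $C$ for a time $h$ with probability at least $e^{-\theta_Ch/\alpha}$, for every $h\ge0$.

(b) For each $\delta>0$ there is $c_\delta$ such that, from any mode and for every $h$, the probability of spending at most $S$ time units of $[0,h]$ outside $C$ is at most $c_\delta e^{-(\theta_C-\delta)h/\alpha}$.

(c) For $M\in\mathcal M$, $m\in\mathbb S$ and $\varepsilon>0$ there are $D,p_0>0$ such that, from any mode, with probability at least $p_0$ we have $\|\Phi(D,0)-M\|\le\varepsilon$ and $\sigma(D/\alpha)=m$.

*Proof.* (a) Let $v\ge0$ be a Perron eigenvector of $\mathcal Q_C$ whose largest entry equals one, attained at $m_C$. Then $(e^{h\mathcal Q_C/\alpha}\mathbf 1)_{m_C}\ge(e^{h\mathcal Q_C/\alpha}v)_{m_C}=e^{-\theta_Ch/\alpha}$.

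(b) The vector $w=\int_0^\infty e^{u(\theta_C-\delta)}e^{u\mathcal Q_C}\mathbf 1\,du$ is positive and satisfies $\mathcal Q_Cw=-(\theta_C-\delta)w-\mathbf 1$. Extend it to $\mathbb S$ by a sufficiently small positive constant. Then $\mathcal Qw\le-(\theta_C-\delta)w$ on $C$. For large $R$ it follows that

$$
\big(\mathcal Q-R\operatorname{diag}(1_{\mathbb S\setminus C})\big)w\le-(\theta_C-\delta)w\quad\text{on }\mathbb S .
$$

Let $\tau$ be the time spent outside $C$ during $[0,h]$. The Feynman–Kac formula gives

$$
\mathbb Ee^{-R\tau/\alpha}\le\frac{\max w}{\min w}\,e^{-(\theta_C-\delta)h/\alpha}.
$$

Now apply Markov's inequality.

(c) Approximate $M$ within $\varepsilon/2$ by $e^{-\tau_kL_{m_k}}\cdots e^{-\tau_1L_{m_1}}$ with all $\tau_i>0$, and put $D=\sum_i\tau_i$. Let $\eta>0$. By irreducibility, with positive probability the chain follows this schedule outside a set of times of measure $\eta$ and is in mode $m$ at time $D$. By variation of constants, these exceptional times change $\Phi(D,0)$ by at most $2\eta\max_{m'}\|L_{m'}\|$. Take $\eta$ small. □

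### 3.3. Convergence at a fixed switching speed

**Theorem 3.5.** Let (4) and Assumption 3.1 hold.

(a) For all $r\ge1$ and $\alpha_0>0$, $\ \sup_{\alpha\le\alpha_0}\mathbb E\,d(X^\alpha(t))^r\to0$ as $t\to\infty$.

(b) If $s(t)\log t\to0$, then $d(X^\alpha(t))\to0$ almost surely, for each $\alpha>0$.

(c) If $s$ is nonincreasing, $\Gamma>0$ and $\limsup s(t)\log t>0$, then $\mathbb P(d(X^\alpha(t))\to0)=0$ for each $\alpha>0$.

*Proof.* **Step 1: one window.** Fix $\varepsilon\in(0,1]$. By convexity and compactness,

$$
\Delta=\inf\{\tilde f(x)-p^*:d(\mathbf 1\otimes x)\ge\varepsilon/8\}>0 .
$$

Put $T=1/\Delta$, and call $[a,b]$ a *window* if $\int_a^bs=T$. Let $G$ bound $\|\nabla F\|$ on the compact convex set $\{d\le1+T\|g\|\}$.

Suppose that $d(X(a))\le\varepsilon$. By (6), both $X$ and $\bar X$ stay in this set during the window. By (5),

$$
\|\tilde X(t)\|\le(1+G)\chi(t),\qquad \chi(t):=\rho(t,a)+\int_a^t\rho(t,u)s(u)\,du .
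$$

Let $X^*$ be the point of $\mathcal X^*$ nearest to $\bar X$. Convexity gives

$$
\begin{aligned}
\tfrac12\tfrac d{dt}d(\bar X)^2&=-s\langle\nabla F(X),X-X^*\rangle+s\langle\nabla F(X),\tilde X\rangle\\
&\le-s\big(F(\bar X)-p^*\big)+2Gs\|\tilde X\|.
\end{aligned}\tag{11}
$$

Call the window *good* if

$$
2G(1+G)\int_a^bs\chi\le\varepsilon^2/50\qquad\text{and}\qquad(1+G)\chi(b)\le\varepsilon/4 .
$$

This property depends only on the switching path.

In a good window we cannot have $d(\bar X)\ge\varepsilon/8$ throughout, since (11) would give $\frac12d(\bar X(b))^2\le\frac12-1+\frac1{50}$. Integrating (11) from a time at which $d(\bar X)<\varepsilon/8$, we get $d(\bar X(b))^2\le\varepsilon^2/64+\varepsilon^2/25\le\varepsilon^2/16$. Hence $d(X(b))\le\varepsilon/2$.

If instead $d(X(a))>\varepsilon$, compare $X$ with the solution that starts at time $a$ from the nearest point of $\{d\le\varepsilon\}$. By Lemma 2.1, every solution satisfies, on a good window,

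$$
d(X(b))\le\big(d(X(a))-\varepsilon\big)^++\varepsilon/2. \tag{12}
$$

**Step 2: proof of (a).** Put $\bar s(a)=\sup_{u\ge a}s(u)$, so that $b-a\ge T/\bar s(a)$. By (9),

$$
\mathbb E\Big[\chi(b)+\int_a^bs\chi\,\Big|\,\mathcal F_a\Big]\le c\big(e^{-\lambda T/\bar s(a)}+\bar s(a)\big)\to0\qquad(a\to\infty),
$$

uniformly in $\alpha\le\alpha_0$. So the conditional probability that a late window is not good is uniformly small.

Put $V(t)=\exp\big((d(X(t))-\varepsilon)^+\big)-1$. On a good window, (12) gives $V(b)\le e^{-\varepsilon/2}V(a)$. On any window, (6) gives $V(b)\le e^{T\|g\|}(V(a)+1)$. Thus for each small $\xi>0$ there is $a_0$ such that

$$
\mathbb EV(b)\le(e^{-\varepsilon/2}+\xi)\,\mathbb EV(a)+\xi\qquad(a\ge a_0,\ \alpha\le\alpha_0).
$$

Every late time $t$ ends a chain of consecutive windows whose first point lies in the window beginning at $a_0$. There $V$ has a deterministic bound by (6). The length of the chain tends to infinity with $t$. Iterating, and then letting $\xi\to0$, gives $\sup_{\alpha\le\alpha_0}\mathbb EV(t)\to0$. Since $d(X(t))^r\le c_r(\varepsilon^r+V(t))$ and $\varepsilon$ is arbitrary, (a) follows.

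**Step 3: proof of (b).** Now $\bar s(t)\log t\to0$. Take a path satisfying (10), and put $\omega(a)=\sup_{t\ge a}\rho(t,t-\kappa\log t)$, which tends to zero.

For large $a$ we have $b\ge a+2\kappa\log a$, and $\rho(t,a)\le\omega(a)$ for all $t\ge a+2\kappa\log a$. The integral of $s$ over $[a,a+2\kappa\log a]$ tends to zero. Also, uniformly in $t\in[a,b]$,

$$
\int_a^t\rho(t,u)s(u)\,du\le T\omega(a)+\kappa\,\bar s(t-\kappa\log t)\log t\to0 .
$$

So every sufficiently late window is good. Applying (12) along the chains of Step 2 gives $\limsup d(X(t))\le\varepsilon/2$ for every $\varepsilon$.

**Step 4: proof of (c).** Choose $m$ with $\Pi g\ne0$, where $\Pi=\Pi_{\{m\}}$. By the hypotheses on $s$, there are $c_1>0$ and infinitely many integers $\nu$ such that $s\ge c_1/\log\nu$ on $[\nu,2\nu]$.

Put $c_2=\alpha/(2|q_{mm}|)$, and cut $[\nu,2\nu]$ into slots of length $1+c_2\log\nu$. Given the past, the mode equals $m$ during the last $c_2\log\nu$ time units of a slot with probability at least $c\nu^{-1/2}$. This fails in all slots with probability at most $\exp(-c\nu^{1/2}/\log\nu)$. By the Borel–Cantelli lemma, almost surely every late $[\nu,2\nu]$ contains such a stay $[a,b]$. On it, (2) gives

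$$
\Pi\tilde X(b)-\Pi\tilde X(a)=-\int_a^bs\,\Pi J_\perp\nabla F(X)\,dt .
$$

If $d(X(t))\to0$, then the left side tends to zero and $\nabla F(X)\to g$. But then, along the chosen integers $\nu$, the right side eventually has norm at least $c_1c_2\|\Pi g\|/2$. This is a contradiction. □

### 3.4. The linear system and its limit set

Freezing the gradient at $g$ and removing the gain leads to

$$
\dot Y=-L(t)Y-g,\qquad Y(0)=0 .
$$

Thus $Y(t)=-\int_0^t\Phi(t,u)g\,du$ and $JY=0$.

**Theorem 3.6.** Under Assumption 3.1, for each $\alpha>0$, almost surely

$$
\{Y(u)/\log u:t\le u\le2t\}\longrightarrow\alpha K
$$

in Hausdorff distance as $t\to\infty$.

*Proof.* **Step 1: short memory.** With $H=\kappa\log t$, we have $\|Y(t)\|\le\rho(t,t-H)\|Y(t-H)\|+H\|g\|$. By (10) and Lemma 2.3, almost surely

$$
\limsup_{t\to\infty}\frac{\|Y(t)\|}{\log t}\le\kappa\|g\|,\qquad
Y(t)=-\int_{t-H}^t\Phi(t,u)g\,du+o(\log t). \tag{13}
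$$

**Step 2: the cost of a late interval.** Fix $\varepsilon\in(0,1]$ and an integer $p\ge1$. For a large integer $\nu$, put $H=\kappa\log\nu$. Cut $[\nu-H,\nu]$ into $p^2$ consecutive blocks $I_j$ of length $h=H/p^2>S$.

Let $C_j$ be the set of modes active for at least one time unit in $I_j$. This set is nonempty, and at most $S$ time units of $I_j$ are spent outside it. Put $\beta_\nu=h\sum_j\theta_{C_j}$.

Apply Lemma 3.4(b) with $\delta=\alpha\varepsilon/(2\kappa)$ to the successive blocks. A prescribed sequence $(C_j)$ then has probability at most $c\,e^{-\beta_\nu/\alpha}\nu^{\varepsilon/2}$. There are at most $2^{Sp^2}$ sequences, so

$$
\mathbb P\big(\beta_\nu>(1+\varepsilon)\alpha\log\nu\big)\le c\,\nu^{-1-\varepsilon/2}.
$$

Almost surely, therefore,

$$
\beta_\nu\le(1+\varepsilon)\alpha\log\nu\qquad\text{for all large }\nu. \tag{14}
$$

**Step 3: reduction to a recursion (8).** This step is deterministic, and its constants do not depend on $\varepsilon$, $p$ or $\nu$. Put $\Psi(u)=\Phi(\nu,u)$, let $b_j$ be the right endpoint of $I_j$, and set

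$$
v_j=\int_{I_j}\|\Psi(u)L(u)\|\,du .
$$

The oscillation of $\Psi$ on $I_j$ is at most $v_j$, and $\sum_jv_j\le N^2$ by Lemma 2.2.

Let $m\in C_j$. For $u\in I_j$ we have $\|\Psi(b_j)L_m\|\le\|\Psi(u)L_m\|+v_j\|L_m\|$. Average this over the times in $I_j$ at which $m$ is active, whose measure is at least one. We get $\|\Psi(b_j)L_m\|\le(1+\|L_m\|)v_j$. By (2),

$$
\|\Psi(b_j)(I-\Pi_{C_j})\|\le c\,v_j. \tag{15}
$$

Split the indices $1,\dots,p^2$ into their $p$ residue classes modulo $p$. Averaged over the classes, the quantity $ph\sum_{j\in\text{class}}\theta_{C_j}$ equals $\beta_\nu$, and $\sum_{j\in\text{class}}v_j$ is at most $N^2/p$. Since $1/(1+\varepsilon)+\varepsilon/2\le1$, Markov's inequality provides one class $j_1<\dots<j_p$ with both

$$
ph\sum_l\theta_{C_{j_l}}\le(1+\varepsilon)\beta_\nu
\qquad\text{and}\qquad
\sum_lv_{j_l}\le\frac{2N^2}{\varepsilon p}. \tag{16}
$$

Put $\Pi_l=\Pi_{C_{j_l}}$. Put $A_l=\Phi(b_{j_{l+1}},b_{j_l})$ for $l<p$, and $A_p=\Phi(\nu,b_{j_p})$. Then $\Psi(b_{j_l})=A_p\cdots A_l$. For $M_l=A_p\Pi_p\cdots A_l\Pi_l$, telescoping gives

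$$
\Psi(b_{j_l})-M_l=\sum_{i=l}^p\Psi(b_{j_i})(I-\Pi_i)\,A_{i-1}\Pi_{i-1}\cdots A_l\Pi_l ,
$$

where the last product is $I$ when $i=l$. By (15) and (16), this difference has norm at most $c/(\varepsilon p)$.

The $l$-th group of $p$ consecutive blocks has length $ph$ and contains $b_{j_l}$. Hence $ph\sum_l\Psi(b_{j_l})$ is within $phN^2=HN^2/p$ of $\int_{\nu-H}^\nu\Psi$. Altogether,

$$
\Big\|\int_{\nu-H}^\nu\Psi(u)g\,du-ph\sum_{l=1}^pM_lg\Big\|\le\frac{cH}{\varepsilon p}. \tag{17}
$$

The vector $-ph\sum_lM_lg$ is the endpoint of a recursion (8) with all $\tau_l=ph$. By (14) and (16), its cost is eventually at most $(1+\varepsilon)^2\alpha\log\nu$. Combine (13) and (17), let $p\to\infty$, and then let $\varepsilon\to0$ along a sequence. This gives $\operatorname{dist}(Y(\nu)/\log\nu,\alpha K)\to0$ almost surely.

For $t\in[\nu,\nu+1]$ we have $\|Y(t)-\Phi(t,\nu)Y(\nu)\|\le\|g\|$ and $\Phi(t,\nu)K\subset K$. Therefore, almost surely,

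$$
\operatorname{dist}(Y(t)/\log t,\alpha K)\to0. \tag{18}
$$

**Step 4: every point of $\alpha K$ is approached.** Fix a recursion (8) of cost $\beta<1$, and fix $\varepsilon>0$. For a large integer $\nu$, a *trial* consists of the following consecutive slots, all of deterministic length.

- First comes a steering slot from Lemma 3.4(c), with accuracy $\varepsilon$, target matrix $J$ and final mode $m_{C_1}$.
- For each $l=1,\dots,k$ there follows a holding slot of length $\alpha\tau_l\log\nu$, in which the chain is required to stay in $C_l$.
- After holding slot $l$ comes a steering slot with accuracy $\varepsilon$, target $A_l\Pi_{C_l}$ and final mode $m_{C_{l+1}}$. For $l=k$, any fixed final mode will do.

By Lemma 3.4(a) and (c), a trial succeeds with conditional probability at least $c\nu^{-\beta}$, given the past. Its length is $O(\log\nu)$, so $[\nu+1,2\nu]$ contains at least $c\nu/\log\nu$ disjoint trials. They all fail with probability at most $\exp(-c\nu^{1-\beta}/\log\nu)$, which is summable. Thus almost surely there is a successful trial for every large $\nu$.

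By (13), eventually $\|Y\|\le R\log\nu$ on $[\nu,2\nu]$, where $R=\kappa\|g\|+1$. A successful steering slot with target $M$ therefore takes $Y$ to within $\varepsilon R\log\nu+O(1)$ of $MY$. Recall that $JY=0$. During holding slot $l$, (2) gives $\frac d{dt}\Pi_{C_l}Y=-\Pi_{C_l}g$. All the matrices involved have norm at most one. By induction on $l$, at the end $u$ of a successful trial,

$$
\|Y(u)-\alpha y_k\log\nu\|\le(k+1)\big(\varepsilon R\log\nu+O(1)\big).
$$

For $\nu=\lfloor t\rfloor$ we have $u\in[t,2t]$ and $\log u/\log\nu\to1$. Let $\varepsilon\to0$ along a sequence, and let $y_k$ run through a countable dense subset of $K$. Compactness of $K$ and (18) complete the proof. □

### 3.5. Distributed optimization by the linear system

**Assumption 3.7.** The gain satisfies $s(t)\log t\to0$, and for every $c>0$,

$$
\sup_{|u|\le c\log t}\Big|\frac{s(t+u)}{s(t)}-1\Big|\to0 .
$$

**Theorem 3.8.** Under (4) and Assumptions 3.1 and 3.7, for each $\alpha>0$, almost surely $\tilde X(t)=s(t)Y(t)+o(s(t)\log t)$.

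*Proof.* By Theorem 3.5(b), $\nabla F(X(t))\to g$ almost surely. In particular this gradient is bounded along the path, say by $G$. Put $H=\kappa\log t$ and $z(t)=\|\tilde X(t)\|/(s(t)\log t)$. For large $t$, (5) gives

$$
z(t)\le2\rho(t,t-H)z(t-H)+2\kappa G .
$$

So $z$ is bounded, by (10) and Lemma 2.3.

Now apply (5) with $u=t-H$. Its first term is $o(s(t)\log t)$. In its integral, $s(v)J_\perp\nabla F(X(v))=s(t)(g+o(1))$ uniformly in $v$. Comparison with (13) proves the claim. □

To control the mean of the estimates, we need a growth condition. Let $P$ be the projection onto $\mathcal O$.

**Assumption 3.9.** On a neighborhood of $\mathcal O$, the gradients $\nabla f_i$ are Lipschitz and

$$
\langle\nabla\tilde f(x),x-Px\rangle\ge N\mu\|x-Px\|^2
$$

for some $\mu>0$. The gain is $C^1$, and $\limsup_{t\to\infty}|\dot s(t)|/s(t)^2<\mu$.

**Theorem 3.10.** Under (4) and Assumptions 3.1, 3.7 and 3.9, for each $\alpha>0$, almost surely $d(\bar X(t))=o(s(t)\log t)$. If $\Gamma=0$, then almost surely $d(X(t))=O(s(t))$.

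*Proof.* Almost surely all estimates and their mean eventually lie in the neighborhood of Assumption 3.9. Let $\Lambda$ be the Lipschitz constant there. By (5), for almost every large $t$,

$$
\tfrac d{dt}d(\bar X)\le-\mu s\,d(\bar X)+\Lambda s\|\tilde X\|. \tag{19}
$$

Let $z\le R$ and $\|\nabla F(X)\|\le G$ be the pathwise bounds from the preceding proof, and put $w=d(\bar X)/(s\log t)$. Choose $\mu'$ with $0<\mu'<\mu-\limsup|\dot s|/s^2$. Then, eventually,

$$
\dot w\le-\mu'sw+\Lambda sz. \tag{20}
$$

We show that $z$ is small on average.

Fix $\varepsilon\in(0,1)$. Put $t_0=e^{1/\varepsilon}$ and $t_{k+1}=t_k+\varepsilon\log t_k$, so that $t_k\ge k$. Call the slot $[t_k,t_{k+1}]$ *slow* if $\rho(t_{k+1},t_k)>\varepsilon$. By (9), this has conditional probability at most $(c/\varepsilon)t_k^{-\lambda\varepsilon}$.

Choose integers $\ell_0>1/(\lambda\varepsilon)$ and $\ell\ge\ell_0/\varepsilon$. The probability that at least $\ell_0$ of the $\ell$ slots following $t_k$ are slow is $O(t_k^{-\lambda\varepsilon\ell_0})$, which is summable. Almost surely, then, any $\ell$ late consecutive slots include at most $\varepsilon\ell$ slow ones.

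If a late slot is not slow, (5) gives $z\le2\varepsilon R+3\varepsilon G$ throughout the next slot. By Assumption 3.7, the integrals of $s$ over $\ell$ consecutive slots are asymptotically equal. With $T_k=\int_{t_k}^{t_{k+\ell}}s$, we obtain for large $k$

$$
\int_{t_k}^{t_{k+\ell}}sz\le(4R+3G)\,\varepsilon T_k .
$$

Hence (20) gives

$$
w(t_{k+\ell})\le e^{-\mu'T_k}w(t_k)+\Lambda(4R+3G)\,\varepsilon T_k .
$$

Here $T_k\to0$ and $\sum_jT_{j\ell}=\infty$. Between the times $t_{j\ell}$, the function $w$ increases by at most $\Lambda RT_{j\ell}$. Therefore $\limsup w\le\Lambda(4R+3G)\varepsilon/\mu'$. Letting $\varepsilon\to0$ proves the first assertion.

Now let $\Gamma=0$. By (2), for each $m$ we can write $g=L_m\zeta_m$. Lemma 2.2 then gives, with $H=\kappa\log t$,

$$
\Big\|\int_{t-H}^t\Phi(t,v)s(v)g\,dv\Big\|\le2s(t)N^2\max_m\|\zeta_m\|
$$

for large $t$. Put $z_0=\|\tilde X\|/s$ and $w_0=d(\bar X)/s$, and fix a large time $a$. By (19), the pair $(w_0,z_0)$ also satisfies (20), so $w_0(t)\le c(1+\sup_{[a,t]}z_0)$.

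We have $\|\nabla F(X)-g\|\le\Lambda s(z_0+w_0)$ and $s(t)H\to0$. Thus (5) and (10) give

$$
z_0(t)\le c+o(1)\sup_{[a,t]}(z_0+w_0).
$$

By Lemma 2.3, $z_0$ is bounded, and hence so is $w_0$. □

### 3.6. Results and concluding remarks

Theorems 3.5, 3.6, 3.8 and 3.10, together with Lemma 3.2, give the main result.

**Theorem 3.11.** Let the costs be convex and differentiable with a nonempty compact optimal set, and let (4) and Assumption 3.1 hold. Fix any $\alpha>0$ and any initial state. Let $\Gamma$ and $K$ be defined by (7) and (8).

**(i)** All moments of $d(X^\alpha(t))$ tend to zero, uniformly for $\alpha$ in bounded sets.

**(ii)** If $s(t)\log t\to0$, then $d(X^\alpha(t))\to0$ almost surely. When $s$ is nonincreasing and $\Gamma>0$, this condition is also necessary.

**(iii)** Under Assumption 3.7, almost surely

$$
\Big\{\frac{X^\alpha(u)-\mathbf 1\otimes\bar x(u)}{s(u)\log u}:t\le u\le2t\Big\}\longrightarrow\alpha K
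$$

in Hausdorff distance. In particular, almost surely,

$$
\lim_{t\to\infty}\ \max_{t\le u\le2t}\ \max_i\frac{\|x_i(u)-\bar x(u)\|}{s(u)\log u}=\alpha\Gamma .
$$

**(iv)** Under Assumptions 3.7 and 3.9, both statements in (iii) hold with $\bar x(u)$ replaced by the minimizer $P\bar x(u)$. If the minimizer $x^*$ is unique, then almost surely

$$
\limsup_{t\to\infty}\ \max_i\frac{\|x_i(t)-x^*\|}{s(t)\log t}=\alpha\Gamma .
$$

If $\Gamma=0$, then $d(X^\alpha(t))=O(s(t))$ almost surely.

**Remark 3.12.** Theorem 3.6 of [15] concerns undirected graphs and the limit $\alpha\to0$ followed by $t\to\infty$. Part (i) is uniform in $\alpha$, so it gives that conclusion with the limits in either order, and it needs no fast switching. The proof in [15] uses bounded and globally Lipschitz gradients. In its display (14) it also uses $\nabla F(X^*)=0$, which means that every local cost is minimized at $x^*$. None of these properties is required here.

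**Remark 3.13.** The average system of [15] replaces $L(t)$ by its stationary mean. It is the case of one connected graph, for which $\Gamma=0$. Under Assumptions 3.7 and 3.9 its error is therefore $O(s(t))$. If the switched network has $\Gamma>0$, its error reaches the larger order $s(t)\log t$ in every late interval $[t,2t]$, however small $\alpha$ is. Faster switching reduces the constant in proportion to $\alpha$. Increasing the weights of the existing edges does not change it.

**Remark 3.14.** The gains $a(1+t)^{-\gamma}$ satisfy (4) and Assumption 3.7 for $0<\gamma\le1$. They meet the gain condition of Assumption 3.9 if $\gamma<1$, or if $\gamma=1$ and $a\mu>1$. Some such restriction is needed in (iv). Indeed, for $f_i(x)=\frac\mu2(x-b_i)^2$ and $\gamma=1$, the error of the mean is a constant times $(1+t)^{-a\mu}$, which dominates when $a\mu<1$ and the constant is nonzero. When $\mathcal O$ has several points, the theorem asserts convergence to $\mathcal O$ and does not assert that the trajectory has a single limit.

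## 4. EXAMPLE

We evaluate $\Gamma$ for the example simulated in [15]. The five costs are

$$
e^{x+2},\qquad(4x+5)^2,\qquad(7x+17)^2,\qquad(x+2)^4,\qquad4 .
$$

Thus $x^*\approx-2.14502$ and $g\approx(0.865,-28.641,27.788,-0.012,0)$. Writing $ij$ for an undirected edge, the six edge sets are

$$
\{13\},\quad\{25\},\quad\{12,13\},\quad\{12,14,25\},\quad\{13,25,34\},\quad\{13,45\},
$$

and the generator is

$$
\mathcal Q=\begin{pmatrix}
-0.95&0.40&0.05&0.10&0.10&0.30\\
0.15&-0.85&0.40&0.10&0.10&0.10\\
0.20&0.10&-0.90&0.10&0.20&0.30\\
0.10&0.20&0.20&-0.70&0.10&0.10\\
0.20&0.30&0.10&0.05&-0.95&0.30\\
0.16&0.14&0.20&0.30&0.10&-0.90
\end{pmatrix}.
$$

A set and its complement have the same $|g_B|$ and $\theta(B)$, so it suffices to consider $|B|\le2$. Every off-diagonal rate is at least $0.05$, and hence $\theta(B)\ge0.05$. Sets containing both or neither of agents 2 and 3 have $|g_B|<0.87$, so their ratio in (7) is less than $18$. The remaining sets with $C(B)\neq\emptyset$ are listed below.

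| $B$ | $C(B)$ | $\theta(B)$ | Ratio in (7) |
|---|---|---|---|
| $\{3\}$ | $\{2,4\}$ | $0.775-\sqrt{0.025625}$ | $\approx45.19$ |
| $\{2\}$ | $\{1,6\}$ | $0.925-\sqrt{0.048625}$ | $\approx40.65$ |
| $\{2,5\}$ | $\{1,2,5\}$ | $\ge0.45$ | $<32$ |
| $\{1,3\}$ | $\{1,2,6\}$ | $\ge0.45$ | $<32$ |
| $\{2,4\}$ | $\{1\}$ | $0.95$ | $<16$ |
| $\{3,4\}$ | $\{2\}$ | $0.85$ | $<17$ |

The two lower bounds follow from $\mathcal Q_Cw\le-0.45w$, with $w=(1,1,1)^T$ and $w=(1.5,1,1)^T$ respectively.

Take $s(t)=1/(1+t)$. Since $\tilde f''(x^*)\approx131$, Assumption 3.9 holds with $\mu=2$. Theorem 3.11 gives, for every $\alpha>0$, almost surely

$$
\limsup_{t\to\infty}\frac{t}{\log t}\max_i|x_i(t)-x^*|=\alpha\Gamma\approx45.19\,\alpha ,
$$

whereas the average system has error $O(1/t)$. Agent 2 has the largest gradient at the optimum, but agent 3 determines the constant because its longest isolations last longer.
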